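# A Short Proof of a Sharp Guarantee for Smoothing Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the performance guarantee for the Smoothing Machine (SMACH) of Sun et al. [2016a], which labels a time series using learned forward and backward predictive states. Let $\epsilon$ bound the total squared error of the two filters, let $\delta$ be their total Bayes error, and let $L$ be the Lipschitz constant of the loss as a function of the predictive states. The Pythagorean theorem and one line of inequalities show that the excess smoothing risk is at most $L\sqrt{\epsilon-\delta}$. For every system with $\delta>0$, this yields the published bound $O(\epsilon+\delta)$, with constant $L/\sqrt{8\delta}$. The qualification is necessary: an example shows that both bounds are sharp, and that the published bound can fail when $\delta=0$ and admits no constant depending on $L$ alone. We also prove the finite sample guarantee, with its sampling and boundedness requirements made explicit.

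## 1 INTRODUCTION

A smoother estimates the hidden labels of a time series after the whole series has been observed, so each estimate can draw on later observations as well as earlier ones. When the system has latent states, the beliefs needed for this task never appear in the training data. Predictive State Representations [Littman et al., 2001] replace such beliefs by conditional expectations of observable features.

Predictive State Inference Machines (PSIMs) [Sun et al., 2016b] learn to propagate these expectations by regression, using the DAgger algorithm of Ross et al. [2011]. SMACH [Sun et al., 2016a] runs one PSIM in each direction and trains a third predictor to turn the two messages into a label. Its main guarantee, Theorem 5.2 of that paper, compares this predictor with the best one that receives the true messages. Under Lipschitz assumptions, the excess risk is stated to be

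$$O(\epsilon_m+\epsilon_v+\delta_m+\delta_v), \tag{1}$$

where $\epsilon_m,\epsilon_v$ bound the squared errors of the two filters and $\delta_m,\delta_v$ are the Bayes errors. Their Theorem 5.4 is the finite sample version.

The published analysis first bounds the mean squared error of each message by twice the sum of its filtering error and its Bayes error. For finite samples, it then works with a separate i.i.d. sample at each time step. We did not have access to its appendix, so our comparison is with the route laid out in its main text. We know of no other proof.

Our proof starts from the fact that a true message is an orthogonal projection onto a space that already contains the learned message. The ingredients are classical. Sun et al. [2016b] use the optimality of conditional expectations to prove consistency of non-stationary filters. Ciliberto et al. [2016] bound an excess structured prediction risk by the square root of an excess least squares risk. Bing et al. [2025] analyze regression on learned features by applying the ideal predictor to those features, as we do. Our contribution is to apply these ideas to SMACH and to determine in what sense Eq. 1 is true.

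This approach has four benefits. (1) A single identity replaces the two message estimates, and the main theorem then takes one line. (2) The Bayes error is subtracted instead of added, so the bound vanishes for perfect filters. (3) The finite sample argument treats a whole trajectory as one sample, so it needs no union bound over time and hides no logarithm. (4) The result is sharp. We prove Eq. 1 for every system with positive Bayes error, with a constant that depends on that error. We do not prove it with a universal constant, because that statement is false (Sec. 5.1).

## 2 PRELIMINARIES

A trajectory $\tau=(a_1,x_1,\dots,a_T,x_T)$ of labels and observations is drawn from a distribution $\mathcal D$. Sun et al. [2016a] take $\mathcal D$ from an observable chain Conditional Random Field with latent states. Our upper bounds hold for any $\mathcal D$.

Fix a window length $k$, and put $f_t=(a_{t:t+k},x_{t:t+k-1})$ and $h_t=(a_{t-k:t},x_{t-k:t-1})$. Windows that overrun the trajectory are padded in any fixed way. Let $\phi$ and $\xi$ be square-integrable features with values in separable Hilbert spaces. The forward and backward *predictive states*, or true messages, are

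$$m_t=\mathbb E[\phi(f_t)\mid x_{1:t-1}],\qquad v_t=\mathbb E[\xi(h_t)\mid x_{t:T}]. \tag{2}$$

We abbreviate time averages by $\bar{\mathbb E}\,Y_t=\frac1T\sum_{t=1}^T\mathbb E_\tau Y_t$. The Bayes errors are

$$\delta_m=\bar{\mathbb E}\|m_t-\phi(f_t)\|^2,\qquad \delta_v=\bar{\mathbb E}\|v_{t+1}-\xi(h_{t+1})\|^2.$$

Here we average over the messages $v_2,\dots,v_{T+1}$ that the smoother reads. Appendix A.2 shows that the main theorem also holds for the range $v_1,\dots,v_T$ used by Sun et al. [2016a].

Dropping a subscript means adding the two directions, as in $\delta=\delta_m+\delta_v$. Throughout, risks are finite, the minimizers we name exist, and suprema are measurable.

## 3 ALGORITHM

We recall the two stages of SMACH.

### 3.1 THE FILTERS

Each filter consists of an initial state and an update map. Starting from $\hat m_1$ and $\hat v_{T+1}$, the filters compute

$$\hat m_{t+1}=F_f(\hat m_t,x_t),\qquad \hat v_t=F_b(\hat v_{t+1},x_t). \tag{3}$$

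Expectations over a test trajectory hold the trained filters fixed. Their errors are

$$e_m=\bar{\mathbb E}\|\hat m_t-\phi(f_t)\|^2,\qquad e_v=\bar{\mathbb E}\|\hat v_{t+1}-\xi(h_{t+1})\|^2.$$

We write $\epsilon_m\ge e_m$ and $\epsilon_v\ge e_v$ for any upper bounds, such as those supplied by PSIM.

PSIM trains the forward filter in $N$ rounds. Round $j$ runs the current filter $F_j$ on a batch of trajectories and records its inputs with their targets. Let $c_j(F)$ be the mean squared error of a filter $F$ on these records, with its initial state scored against $\phi(f_1)$. The next filter is fitted to all records so far. The training error and the average regret are

$$\hat\epsilon_m=\min_F\frac1N\sum_{j=1}^Nc_j(F),\qquad \hat\gamma_m=\frac1N\sum_{j=1}^Nc_j(F_j)-\hat\epsilon_m,$$

where the minimum is over the filter class. The best iterate is returned. As in Ross et al. [2011], we treat validation as exact, so this is the iterate with the smallest $e_m$. The backward filter is trained in the same way.

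### 3.2 THE SMOOTHER

Put $z_t=(m_t,v_{t+1},x_t)$ and $\hat z_t=(\hat m_t,\hat v_{t+1},x_t)$, with the Euclidean product norm. For a predictor $G$ in a class $\mathcal F_3$, define its risks on learned and on true messages:

$$R(G)=\bar{\mathbb E}\,\ell(G(\hat z_t),a_t),\qquad R^*(G)=\bar{\mathbb E}\,\ell(G(z_t),a_t).$$

With unlimited data, SMACH returns a minimizer $\hat G$ of $R$. With finite data, it minimizes the empirical version $\hat R$.

We keep the assumptions of Sun et al. [2016a]: $\ell$ is $L_1$-Lipschitz in its first argument, and every $G\in\mathcal F_3$ is $L_2$-Lipschitz. Set $L=L_1L_2$.

## 4 THEORETICAL ANALYSIS

We begin by computing the error of the messages exactly. The Appendix proves every statement in this section.

**Lemma 4.1.** *Any two filters satisfy* $\ \bar{\mathbb E}\|\hat z_t-z_t\|^2=e-\delta$.

In particular, filters that attain the Bayes error reproduce the true messages almost surely. This removes a concern raised after Lemma 5.1 of Sun et al. [2016a]. The guarantee for unlimited data follows directly.

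**Theorem 4.2.** *Let $\hat G$ minimize $R$ over $\mathcal F_3$. For every $G^*\in\mathcal F_3$,*

$$R(\hat G)\le R^*(G^*)+L\sqrt{\epsilon-\delta}. \tag{4}$$

*Consequently, if $\delta>0$,*

$$R(\hat G)\le R^*(G^*)+\frac{L}{\sqrt{8\delta}}\,(\epsilon_m+\epsilon_v+\delta_m+\delta_v). \tag{5}$$

Eq. 5 is the published bound. Its constant is determined by $L$, the system and the features, and does not depend on the filters or their training. Eq. 4 is the more informative statement, since it covers $\delta=0$ and tends to zero as $\epsilon$ approaches $\delta$.

We turn to finite samples. Suppose that each round of PSIM uses $n$ fresh trajectories, and that every squared filter residual is at most $D$. These are the conditions of the DAgger bound [Ross et al., 2011] behind Lemma 5.3 of Sun et al. [2016a]. We reproduce its argument, which goes back to Cesa-Bianchi et al. [2004].

**Lemma 4.3.** *With probability at least $1-2\alpha$,*

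$$e\le\tilde\epsilon:=\hat\epsilon+\hat\gamma+D\sqrt{\frac{2\ln(1/\alpha)}{nN}}.$$

Now train $\hat G$ on $M$ further independent trajectories. Let the predictors take values in $\mathbb R^K$, and let their losses on learned messages lie in $[0,B]$. This is the usual boundedness condition for Rademacher bounds, which Sun et al. [2016a] leave unstated. With the filters held fixed, define the average Rademacher complexity

$$\bar{\mathcal R}(\mathcal F_3)=\frac1T\sum_{t=1}^T\mathbb E\sup_{G\in\mathcal F_3}\frac1M\sum_{i=1}^M\langle r_i,G(\hat z_t^{\tau_i})\rangle,$$

where the $r_i$ are independent and uniform on $\{\pm1\}^K$.

**Theorem 4.4.** *Let $\hat G$ minimize $\hat R$ over $\mathcal F_3$. With probability at least $1-3\alpha$, every $G^*\in\mathcal F_3$ satisfies*

$$R(\hat G)\le R^*(G^*)+L\sqrt{\tilde\epsilon-\delta}+2\sqrt2\,L_1\bar{\mathcal R}(\mathcal F_3)+B\sqrt{\frac{2\ln(1/\alpha)}{M}}.$$

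*If $\delta>0$, the term $L\sqrt{\tilde\epsilon-\delta}$ is at most $L(\tilde\epsilon+\delta)/\sqrt{8\delta}$.*

Take $n=M$ and let $N\to\infty$ with vanishing regret. For $\delta>0$, the excess risk becomes

$$O\Big(\sqrt{\ln(1/\alpha)/M}\Big)+O\big(\bar{\mathcal R}(\mathcal F_3)+\hat\epsilon_m+\hat\epsilon_v+\delta_m+\delta_v\big).$$

This is the conclusion of the published Theorem 5.4, with $O$ in place of $\tilde O$. To use only $2M$ training trajectories, take $nN=M$, which gives the same form with the regret $\hat\gamma$ retained.

If one batch is reused in every round, as in the published pseudocode, its training error cannot support such a bound (Sec. 5.2). In that case Theorem 4.4 holds with $\hat\epsilon$ measured on the $M$ further trajectories, $\hat\gamma=0$, and $nN$ replaced by $M$. This follows by applying Lemma 4.3 to one round with the trained filters.

Finally, there are two natural settings in which Eq. 1 holds with a constant independent of $\delta$.

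**Proposition 4.5.** *Let $\hat G$ minimize $R$, and let $G^*\in\mathcal F_3$.*

*(a) Suppose the initial states are exact, and every later filter residual is either zero or of norm at least $\rho>0$. Then $R(\hat G)\le R^*(G^*)+L\epsilon/\rho$.*

*(b) Suppose $\ell(\cdot,a)$ has a $\beta$-Lipschitz gradient for every $a$, and $\mathbb E[\nabla\ell(G^*(z_t),a_t)\mid x_{1:T}]=0$ for every $t$. Then $R(\hat G)\le R^*(G^*)+\frac12\beta L_2^2(\epsilon-\delta)$.*

Part (a) covers one-hot features with filters that output a class, where $\rho=\sqrt2$. Part (b) covers smooth losses when $G^*$ is the Bayes optimal smoother. It is an instance of the orthogonality principle studied by Foster and Syrgkanis [2023].

## 5 EXAMPLES

We use one small system to show that the qualifications above are needed. Let $T\ge2$, $k=1$ and $\theta=1-1/T$. The latent state is constant, every label equals $1$, and the observations are i.i.d. real variables with mean zero. Observability holds trivially.

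Take $\phi(f_t)=\xi(h_{t+1})=(a_t,x_t)$. Then $m_t=v_{t+1}=(1,0)$ and $\delta=2\,\mathbb E x_1^2$. Use the hinge loss $\ell(p,a)=\max(0,1-pa)$ and the linear predictors

$$G_w(m,v,x)=w\,\frac{m^{(1)}+v^{(1)}}2,\qquad |w|\le1,$$

where the superscript selects the first coordinate. Here $L=1/\sqrt2$ and $R^*(G_1)=0$.

### 5.1 SHARPNESS

Let $x_t$ be uniform on $\{\pm\sigma\}$, and fix $\eta\in(0,1)$. Let the available update maps be the constants $(c,0)$ with $0\le c\le1-\eta$.

With unlimited data, every PSIM regression selects the exact initial state and $c=1-\eta$. In each direction, $T-1$ of the $T$ messages then fall short by $\eta$ in their first coordinate. The total regression error and the total filtering error both equal

$$\epsilon=2\sigma^2+2\theta\eta^2,$$

while $\delta=2\sigma^2$. Since $R(G_w)=1-w(1-\theta\eta)$, SMACH returns $G_1$. Therefore

$$R(\hat G)-R^*(G_1)=\theta\eta=\sqrt{1-1/T}\cdot L\sqrt{\epsilon-\delta}.$$

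Thus Eq. 4 is attained up to a factor that tends to $1$ as $T$ grows. Choosing $\sigma^2=\theta\eta^2/2$ gives $\epsilon=3\delta$, where Eqs. 4 and 5 coincide. Hence the constant in Eq. 5 is also sharp.

Now take $\sigma=0$. The system, the loss and $\mathcal F_3$ are fixed, yet

$$\frac{R(\hat G)-R^*(G_1)}{\epsilon+\delta}=\frac1{2\eta}\longrightarrow\infty\qquad\text{as }\eta\to0.$$

So Eq. 1 fails on this system. The other indexing of the backward errors gives $\delta=0$ and $\epsilon\le2\eta^2$, with the same conclusion.

Allowing the constant to depend on the filter class, in place of the system, does not help. Fix the range $0\le c\le1$, use the absolute loss, and let all labels equal $1+\eta$. The same calculation gives the same ratio, now with the whole learner fixed.

### 5.2 REUSED TRAJECTORIES

Let $x_t$ be uniform on $[-\sigma,\sigma]$, with $\sigma>0$. Let the update maps be $F_S(m,x)=(\mathbf 1[x\in S],0)$ for finite sets $S$, and let the initial states be sample means. Train on the same $M$ trajectories in every round.

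Every least squares fit puts all the observations fed to the filter into $S$. Hence $\hat\epsilon\le2\sigma^2$ and $\hat\gamma=O(1/N)$. On a new trajectory, however, every message after the initial one is almost surely zero. It follows that $R(G_w)=1-w/T\ge1/2$ for all $w$.

Meanwhile $\delta\le2\sigma^2$ and $\bar{\mathcal R}(\mathcal F_3)\le1/\sqrt M$. As $\sigma\to0$ and $M,N\to\infty$, the training error, regret, Bayes error and complexity all vanish, but the excess risk stays at least $1/2$. A guarantee that vanishes with these quantities therefore needs fresh batches, held-out errors, or a restriction on the filter classes.

## 6 CONCLUSION

The guarantee for SMACH rests on two facts: true predictive states are orthogonal projections, and a Lipschitz predictor changes little when its input does. Together they give the sharp excess risk bound $L\sqrt{\epsilon-\delta}$. The published linear form follows for every system with positive Bayes error. A linear bound that is uniform over systems requires more structure, such as discrete messages or a smooth realizable problem.

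## References

Peter L. Bartlett and Shahar Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3:463–482, 2002.

Xin Bing, Xin He, and Chao Wang. Kernel ridge regression with predicted feature inputs and applications to factor-based nonparametric regression. arXiv:2505.20022, 2025.

Nicolò Cesa-Bianchi, Alex Conconi, and Claudio Gentile. On the generalization ability of on-line learning algorithms. *IEEE Transactions on Information Theory*, 50(9):2050–2057, 2004.

Nicolò Cesa-Bianchi and Gábor Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Carlo Ciliberto, Alessandro Rudi, and Lorenzo Rosasco. A consistent regularization approach for structured prediction. In *NIPS*, 2016.

Dylan J. Foster and Vasilis Syrgkanis. Orthogonal statistical learning. *Annals of Statistics*, 51(3):879–908, 2023.

Michael L. Littman, Richard S. Sutton, and Satinder Singh. Predictive representations of state. In *NIPS*, 2001.

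Andreas Maurer. A vector-contraction inequality for Rademacher complexities. In *ALT*, 2016. arXiv:1605.00251.

Colin McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188, 1989.

Stéphane Ross, Geoffrey J. Gordon, and J. Andrew Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. In *AISTATS*, 2011.

Wen Sun, Roberto Capobianco, Geoffrey J. Gordon, J. Andrew Bagnell, and Byron Boots. Learning to smooth with bidirectional predictive state inference machines. In *UAI*, pages 706–715, 2016a.

Wen Sun, Arun Venkatraman, Byron Boots, and J. Andrew Bagnell. Learning to filter with predictive state inference machines. In *ICML*, 2016b.

## APPENDIX

### A.1 PROOF OF LEMMA 4.1

Fix $t$. By Eqs. 2 and 3, $\hat m_t-m_t$ is a function of $x_{1:t-1}$, while $m_t-\phi(f_t)$ has mean zero given $x_{1:t-1}$. The two are therefore orthogonal, and

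$$\mathbb E\|\hat m_t-m_t\|^2=\mathbb E\|\hat m_t-\phi(f_t)\|^2-\mathbb E\|m_t-\phi(f_t)\|^2.$$

Conditioning on $x_{t+1:T}$ gives the same identity for $\hat v_{t+1}$. Add the two identities and average over $t$. ∎

### A.2 PROOF OF THEOREM 4.2

Apply, in order, the optimality of $\hat G$, the Lipschitz conditions, and Cauchy–Schwarz with Lemma 4.1:

$$R(\hat G)\le R(G^*)\le R^*(G^*)+L\,\bar{\mathbb E}\|\hat z_t-z_t\|\le R^*(G^*)+L\sqrt{\epsilon-\delta}. \tag{6}$$

Eq. 5 follows because $(\epsilon+\delta)^2-8\delta(\epsilon-\delta)=(\epsilon-3\delta)^2\ge0$. ∎

*Remark on the published conventions.* Sun et al. [2016a] average the backward errors over $v_1,\dots,v_T$. With unlimited data, PSIM initializes at the exact mean, so $\hat v_{T+1}=v_{T+1}$. The sum of $\mathbb E\|\hat v_t-v_t\|^2$ over our range is then at most the sum over theirs. Since the identity in A.1 holds at each time step, Eqs. 4 and 5 hold with their definitions too.

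They also phrase the hypothesis through their message estimates, which give $\bar{\mathbb E}\|\hat z_t-z_t\|^2\le2(\epsilon+\delta)$. If only this is assumed, the same chain bounds the excess risk by $L\sqrt{2(\epsilon+\delta)}$. For $\delta>0$ this is at most $L\sqrt{2/\delta}\,(\epsilon+\delta)$, which is again Eq. 1.

### A.3 PROOF OF LEMMA 4.3

We use the Hoeffding–Azuma inequality [Cesa-Bianchi and Lugosi, 2006, Lemma A.7]. If $Y_1,\dots,Y_q\in[0,D]$ are adapted to a filtration and have conditional means $\mu_i$ given the past, then with probability at least $1-\alpha$,

$$\frac1q\sum_i\mu_i\le\frac1q\sum_iY_i+D\sqrt{\frac{\ln(1/\alpha)}{2q}}.$$

List the $q=nN$ training trajectories in order. Let $Y_i$ be the time-averaged squared error of the forward filter that is run on trajectory $i$. The $Y_i$ average to $\hat\epsilon_m+\hat\gamma_m$ by definition. Each trajectory is fresh, so $\mu_i$ is the true error of the current iterate, which is at least the error $e_m$ of the best one. Hence, with probability at least $1-\alpha$,

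$$e_m\le\hat\epsilon_m+\hat\gamma_m+D\sqrt{\frac{\ln(1/\alpha)}{2nN}}.$$

Add the same bound for the backward filter. ∎

### A.4 PROOF OF THEOREM 4.4

We use two standard results.

* **Bounded differences** [McDiarmid, 1989]. Suppose a function $\Phi$ of $M$ independent variables changes by at most $b$ when one variable changes. Then $\Phi\le\mathbb E\Phi+b\sqrt{M\ln(1/\alpha)/2}$ with probability at least $1-\alpha$.

* **Symmetrization and contraction** [Bartlett and Mendelson, 2002; Maurer, 2016, Corollary 4 of the arXiv version]. For i.i.d. pairs $(Z_i,A_i)$, a class of $\mathbb R^K$-valued functions $G$, and an $L_1$-Lipschitz loss,
$$\mathbb E\sup_G\Big[\mathbb E\,\ell(G(Z_1),A_1)-\frac1M\sum_i\ell(G(Z_i),A_i)\Big]\le2\sqrt2\,L_1\,\mathbb E\sup_G\frac1M\sum_i\langle r_i,G(Z_i)\rangle.$$

Condition on the filters, and let $\tilde G$ minimize $R$. Since $\hat R(\hat G)\le\hat R(\tilde G)$,

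$$R(\hat G)-R(\tilde G)\le\Phi:=\sup_G\big[R(G)-\hat R(G)\big]+\big[\hat R(\tilde G)-R(\tilde G)\big].$$

The last bracket has mean zero. The supremum of a time average is at most the time average of the suprema, so the second result gives $\mathbb E\Phi\le2\sqrt2\,L_1\bar{\mathcal R}(\mathcal F_3)$.

Replacing one whole trajectory changes $\Phi$ by at most $2B/M$. By the first result, with probability at least $1-\alpha$,

$$R(\hat G)\le R(\tilde G)+2\sqrt2\,L_1\bar{\mathcal R}(\mathcal F_3)+B\sqrt{\frac{2\ln(1/\alpha)}M}.$$

On the event of Lemma 4.3, bound $R(\tilde G)$ by Theorem 4.2 with $\epsilon=\tilde\epsilon$. The total failure probability is at most $3\alpha$. ∎

### A.5 PROOF OF PROPOSITION 4.5

(a) The initial messages contribute no error. For the others, $\hat m_t-m_t=\mathbb E[\hat m_t-\phi(f_t)\mid x_{1:t-1}]$, so Jensen's inequality and the assumption give

$$\mathbb E\|\hat m_t-m_t\|\le\mathbb E\|\hat m_t-\phi(f_t)\|\le\rho^{-1}\,\mathbb E\|\hat m_t-\phi(f_t)\|^2.$$

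The same holds backward. Thus $\bar{\mathbb E}\|\hat z_t-z_t\|\le\epsilon/\rho$, which we substitute into Eq. 6.

(b) Put $u_t=G^*(\hat z_t)-G^*(z_t)$. Smoothness gives

$$\ell(G^*(\hat z_t),a_t)\le\ell(G^*(z_t),a_t)+\langle\nabla\ell(G^*(z_t),a_t),u_t\rangle+\tfrac\beta2\|u_t\|^2.$$

The inner product has mean zero because $u_t$ is a function of $x_{1:T}$. Lemma 4.1 gives $\bar{\mathbb E}\|u_t\|^2\le L_2^2(\epsilon-\delta)$. Apply $\bar{\mathbb E}$ to both sides and use $R(\hat G)\le R(G^*)$. ∎
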